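# The Price of a Deterministic Scan in Gibbs Sampling for k-DPPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Gibbs sampler for discrete and continuous $k$-determinantal point processes must choose at random the point that it resamples. With a random choice, it is known to mix in $O(k\log(k/\epsilon))$ steps. We show that, for small $\epsilon$, every update order fixed in advance needs $\Omega(k^2/\epsilon)$ steps on some kernel, and that the cyclic order needs $\Omega(k^3/\epsilon)$. Both bounds are nearly tight for the number of steps at which the squared Hellinger error exceeds $\epsilon$. For every kernel and every start of positive determinant, this number is $O(k^3\log k/\epsilon)$ for the cyclic order, and $k^{2+o(1)}/\epsilon$ for another explicit order. The upper bounds rest on a new inequality for real stable polynomials.

## 1. Introduction

Determinantal point processes (DPPs) model random sets whose points repel one another, and are a standard tool for selecting diverse subsets (Kulesza & Taskar, 2012). Given a positive semi-definite kernel $L$ on a domain $\Omega$, the $k$-DPP $\pi$ gives the set $\{x_1,\dots,x_k\}$ a density proportional to
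$$\det{}_L(x_1,\dots,x_k)=\det[L(x_i,x_j)]_{i,j\le k}.$$
The domain may be finite or continuous.

The Gibbs sampler stores its points in slots $1,\dots,k$. To *update slot $i$*, it replaces $x_i$ by a point $y$ with density proportional to $\det_L(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_k)$. Rezaei & Oveis Gharan (2019) analyzed the random scan, in which the slot is chosen uniformly at each step. They used the *greedy start*, which draws $x_j$ with density proportional to $\det_L(x_1,\dots,x_j)$ for $j=1,\dots,k$. From this start they proved a mixing time of $O(k^5\log(k/\epsilon))$, whatever the kernel and the domain. Anari et al. (2021) improved this to $O(k\log(k/\epsilon))$ for finite domains, and noted that their result extends to continuous ones.

A random scan needs about $k\log k$ steps just to visit every slot, so a natural next improvement is to fix the order of the updates. The most common way to implement a Gibbs sampler is the *cyclic scan* $1,2,\dots,k,1,2,\dots$. For $k$-DPPs, it simply continues the greedy algorithm, always conditioning on the last $k-1$ points.

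In this work we show that no fixed order gives an improvement in the worst case. A guarantee that is independent of the kernel survives, but exponential convergence does not, and we determine the resulting powers of $k$.

### 1.1. Results

Throughout, $k\ge2$. A *schedule* is a sequence $i_1,i_2,\dots\in[k]$ fixed in advance, and step $t$ updates slot $i_t$. Let $\mu_t$ be the law of the **unordered** set after $t$ steps. We use the total variation distance and the Hellinger distance $d_H(\mu,\pi)^2=\int(\sqrt{d\mu}-\sqrt{d\pi})^2$. They satisfy $d_H^2/2\le d_{TV}\le d_H$. Below, $c$ and $C$ are positive absolute constants.

**Theorem 1.1 (Every schedule).** *For every $k\ge2$ and $0<\epsilon\le c$ there is a kernel such that, for every schedule, the sampler run from the greedy start satisfies*
$$d_{TV}(\mu_t,\pi)>\epsilon\quad\text{and}\quad d_H(\mu_t,\pi)^2>\epsilon\qquad\text{for all }t\le ck^2/\epsilon .$$
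*The same holds from a certain fixed starting set, however its points are assigned to slots, even at random. The kernel can be taken to be a finite matrix, or a continuous kernel on a compact subset of $\mathbb R$.*

**Theorem 1.2 (Cyclic scan).** *For the cyclic scan, Theorem 1.1 holds with $ck^3/\epsilon$ in place of $ck^2/\epsilon$.*

Thus no schedule admits a bound of the form $\mathrm{poly}(k)\log(1/\epsilon)$. Our next two theorems show that these examples are essentially the worst ones. They hold for every discrete or continuous $k$-DPP, as defined in Section 2.1, and every starting law on tuples of positive determinant.

**Theorem 1.3.** *If the schedule is a concatenation of permutations of $[k]$, then*
$$\sum_{t\ge k}d_H(\mu_t,\pi)^2\le Ck^3\log k .$$

**Theorem 1.4.** *There is an explicit schedule, depending only on $k$, for which*
$$\sum_{t\ge k}d_H(\mu_t,\pi)^2\le Ck^2\,4^{\sqrt{\log_2k}}\log^5k=k^{2+o(1)} .$$

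**Consequences for the Mixing Time.** Let $N(\epsilon)$ be the number of times $t$ with $d_H(\mu_t,\pi)^2>\epsilon$. For $\epsilon\le c$, its worst-case value is as follows.

| Update order | Lower bound | Upper bound |
|---|---|---|
| Best schedule | $\Omega(k^2/\epsilon)$ | $k^{2+o(1)}/\epsilon$ |
| Cyclic scan | $\Omega(k^3/\epsilon)$ | $O(k^3\log k/\epsilon)$ |

Rezaei & Oveis Gharan (2019) define the mixing time as $\tau(\epsilon)=\min\{t:d_{TV}(\mu_t,\pi)\le\epsilon\}$, which is at most $N(\epsilon^2)$. For a small constant $\epsilon$, its worst-case exponent is therefore exactly **2** for the best schedule and exactly **3** for the cyclic scan, compared with **1** for the random scan.

Under a schedule the unordered set is not a Markov chain, so its error need not be monotone. Theorems 1.3 and 1.4 bound the number of bad times without locating them. Proposition 5.5 gives a weaker polynomial bound for the cyclic scan at every time.

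**A Two-Block Inequality.** The main tool for the upper bounds is Theorem 4.1. Split the slots into two blocks. In its entropy form, the theorem bounds the relative entropy of the unordered set by the sum of the entropy losses from resampling each block. The constant is exactly one, and the law of the tuple need not be symmetric. These two features let us apply it recursively.

### 1.2. Comparison with Previous Work

Two lines of work are relevant.

1. *Random scans for $k$-DPPs.* The bound of Anari et al. (2021) builds on the spectral gap of Anari et al. (2019) and the entropy contraction of Cryan et al. (2021). These are statements about a chain on sets. They do not apply to a schedule, under which the assignment of points to slots matters.

2. *Comparisons of scan orders.* General comparisons appear in (He et al., 2016; Chlebicka et al., 2025; Gaitonde & Mossel, 2024; Kwon, 2026; Blanca & Rafid, 2026). To bound a deterministic scan, they need a conductance bound, a spectral gap or an entropy inequality for *ordered* tuples. No such bound holds for all $k$-DPPs: if $L$ is the $k\times k$ identity matrix, no point ever changes its slot. For the same reason, a lower bound for ordered tuples would say nothing about the sample.

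The example for Theorem 1.2 is a slowed-down relative of the Rudvalis shuffle. A single card in that shuffle needs cubic time to randomize (Wilmer, 2003; Wilson, 2003). The same one-card chain underlies an example of Roberts & Rosenthal (2015), used by Gaitonde & Mossel (2024). The power $k^3$ in our lower bound comes from this known phenomenon. To our knowledge, the additional factor $1/\epsilon$, the bound for all schedules, and both upper bounds are new.

Charging the motion of a product of projections to its loss of norm is a standard method, used by Gaitonde & Mossel (2024) and, without a spectral gap, by Evron et al. (2022). We do the same with entropy. The single-slot inequality that follows from (Cryan et al., 2021) would lose a factor of $k$ in our argument, which is why we need Theorem 4.1.

A special case of that theorem has the form of the reverse Khovanskii–Teissier inequality (Lehmann & Xiao, 2017). We pass to its entropy form by the duality of Carlen & Cordero-Erausquin (2009). The schedule in Theorem 1.4 iterates the classical forward-backward scan.

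## 2. Background

### 2.1. Discrete and Continuous k-DPPs

Let $(\Omega,dx)$ be a $\sigma$-finite measure space. We assume that $L(x,y)=\langle\varphi(x),\varphi(y)\rangle$ for a measurable map $\varphi$ into a separable real Hilbert space, that $\int L(x,x)\,dx<\infty$, and that $\int_{\Omega^k}\det_L>0$. This covers PSD matrices of rank at least $k$ and the continuous $k$-DPPs of Rezaei & Oveis Gharan (2019).

The last assumption means that $\varphi$ is not almost everywhere confined to a subspace of dimension $k-1$. Hence updates are well defined from every tuple of positive determinant.

We also regard $\pi$ as a symmetric law on $\Omega^k$. For $I\subseteq[k]$, the law of $x_I$ given the other points is an $|I|$-DPP. Its feature map is the projection of $\varphi$ orthogonal to the features of those points.

### 2.2. Markov Chains and Entropy

Expectations $\mathbb E$ and $L^2$ norms $\|\cdot\|$ of functions on $\Omega^k$ refer to $\pi$. Let $P_I$ be conditional expectation given the slots outside $I$. Let $S_I$ be the average over permutations of the slots in $I$, and put $S=S_{[k]}$.

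If the tuple has density $f$ with respect to $\pi$, then updating slot $i$ gives the density $P_if$. The unordered set has density $Sf$, so its Hellinger distance from $\pi$ is $\|\sqrt{Sf}-1\|$.

For bounded $f,g\ge0$, put
$$\Phi(f)=\mathbb E[f\log f],\qquad \mathrm{KL}(f,g)=\mathbb E[f\log(f/g)-f+g].$$
We use three standard facts.

- $\|\sqrt f-\sqrt g\|^2\le \mathrm{KL}(f,g)$.
- Neither side of this inequality increases when $P_I$ or $S_I$ is applied to both $f$ and $g$.
- Among functions $g$ that do not depend on $x_I$, $\mathrm{KL}(f,g)$ is minimized by $P_If$. The minimum is $\Phi(f)-\Phi(P_If)$.

### 2.3. Real Stable Polynomials

A real polynomial is *stable* if it is zero, or has no root with all coordinates in the open upper half-plane. Stability is preserved by differentiation, by real translations, and by setting a variable to a real number (Wagner, 2011). A multiaffine stable $G$ satisfies
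$$G\cdot\partial_i\partial_jG\le\partial_iG\cdot\partial_jG\tag{1}$$
at every real point (Brändén, 2007). For a discrete $k$-DPP, the generating polynomial $\sum_T\pi(T)\prod_{i\in T}z_i$ is stable (Borcea et al., 2009; Anari et al., 2016).

## 3. Lower Bounds for Deterministic Scans

A *configuration* is a finite list $V$ of vectors in $\mathbb R^k$ that contains the standard basis. Its $k$-DPP is $\pi_V(x)\propto\det[x_1,\dots,x_k]^2$. The *$V$-chain* is the Gibbs sampler for $\pi_V$ started at $(e_1,\dots,e_k)$, and $\nu_t$ is the law of its unordered set. We first prove the bounds for such chains, and change the starting state in Section 3.3.

We call a law $\nu$ *$q$-separated* if some event $E$ has $\pi_V(E)\ge q/3$ and $\nu(E)\le q/100$. In that case
$$d_{TV}(\nu,\pi_V)>q/5,\qquad d_H(\nu,\pi_V)^2\ge\big(\sqrt{q/3}-\sqrt{q/100}\big)^2>q/5.\tag{2}$$

### 3.1. An Example for Every Schedule

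The example consists of independent pairs of points, each of which has two kinds of rare defect. Under $\pi_V$ the two kinds are equally likely. Under a schedule, one of them is suppressed for a long time.

**Lemma 3.1.** *For $0<q\le1/2$ there is a configuration such that, for every schedule, $\nu_t$ is $q$-separated for all $t\le k^2/(900q)$.*

*Proof.* Let $m=\lfloor k/2\rfloor\ge k/3$ and $\delta=q/m$. Choose $\theta$ with $\sin^2\theta=2\delta$. For each $a\le m$, take four vectors in the plane of $e_{2a-1}$ and $e_{2a}$:

- two *red* vectors, namely $e_{2a-1}$ and its rotation by $\theta$;
- two *blue* vectors, namely $e_{2a}$ and its rotation by $\theta$.

If $k$ is odd, add $e_k$.

Every basis has two vectors from each plane, and the planes are independent under $\pi_V$. Within a plane, a vector has squared determinant $\sin^2\theta$ with the other vector of its color. With the two vectors of the opposite color, it has squared determinants $1$ and $\cos^2\theta$. Therefore, under $\pi_V$, a pair is red-red with probability $\delta/2$ and blue-blue with probability $\delta/2$.

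In the $V$-chain, slots $2a-1$ and $2a$ stay in plane $a$. Call an update a *slip* if the new vector has the same color as its partner. Given the past, each update of a pair slips with probability $\delta$. The colors of a pair do not change before its first slip.

Fix $t$. Among the two slots of pair $a$, take the one updated last by time $t$, and let $c_a$ be its *initial* color. If neither has been updated, choose $c_a$ arbitrarily. The color $c_a$ depends only on the schedule. Let $E$ be the event that, for some $a$, both vectors in plane $a$ have color $c_a$. Then
$$\pi_V(E)=1-(1-\delta/2)^m\ge1-e^{-q/2}\ge q/3.$$

For pair $a$ to have this defect at time $t$, its last update must be a slip. Its other slot must also have changed color, which requires an earlier slip. If the pair has been updated $n_a$ times, the probability is at most $n_a\delta^2$. Hence $\nu_t(E)\le t\delta^2\le q/100$. ∎

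### 3.2. An Example for the Cyclic Scan

Let $\gamma=10^{-6}$.

**Lemma 3.2.** *For $k\ge10^6$ and $0<q\le1/2$ there is a configuration such that, under the cyclic scan, $\nu_t$ is $q$-separated for all $t\le\gamma k^3/q$.*

Put $p=q/k$. Let $V$ consist of the *cards* $e_1,\dots,e_k$ and the *joker* $\sqrt p\,(e_1+\dots+e_k)$. A state omits exactly one element, which we say is *in hand*. Under $\pi_V$, the joker is in hand with probability $1/(1+q)$, and each card with probability $p/(1+q)$.

An update chooses between the element in the slot and the element in hand. If both are cards, the choice is fair. If one is the joker, we call the step a *trial*, and the joker takes the slot with probability $p'=p/(1+p)$.

We perform each trial in two stages, which does not change its outcome.

1. If the joker is in the slot, exchange it with the card in hand. This *closes a round*.
2. With probability $p'$, exchange the joker with the card in the slot. This *opens a round*.

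A round opened at step $s$ continues with $k-1$ fair steps and is closed at step $s+k$. Nothing moves between rounds. We show that the position of a card remains predictable for about $k^2$ rounds.

**Lemma 3.3.** *For $k,q,t$ as in Lemma 3.2, there is a set $J$ of at most $k/2$ slots with the following property. Start the cyclic scan from any state with a card in hand. The probability that this card is in a slot outside $J$ at time $t$ is at most $1/100$.*

*Proof.* Let $\Lambda$ be the number of times in $\{0,\dots,t-1\}$ at which the card is in hand. If the card is in a slot at time $t$, that slot is $\Lambda$ modulo $k$.

Number the round in progress at time $0$ as round $0$, and let $\xi_n$ be the time that the card spends in hand during round $n$. Let $R$ be the number of rounds opened in steps $1,\dots,t$. Then
$$\sum_{n=1}^{R-1}\xi_n\le\Lambda\le\sum_{n=0}^{R}\xi_n.\tag{3}$$

*Displacement in one round.* We have $\Pr(\xi_0\ge j)\le2^{1-j}$, so $\Pr(\xi_0>k/20)\le40/k$.

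For $n\ge1$, let $d\in\{0,\dots,k-1\}$ be the cyclic offset of the card's slot from the slot where round $n$ opens. Given $d$ and the past,
$$\Pr(\xi_n\ge j)=\begin{cases}2^{1-j}&\text{if }d=0,\ 1\le j\le k,\\ 2^{-j}&\text{if }d\ge1,\ 1\le j\le k-d,\end{cases}$$
and larger values do not occur. The second moment is at most $6$. The mean is $2-2^{1-k}$ for $d=0$, and $1-2^{d-k}$ for $d\ge1$. Summed over $d$, the positive deviations of the mean from $1$ total at most $1$, and so do the negative ones.

Let $\mathcal F_{n-1}$ be the history up to the closing of round $n-1$. The number of failed trials before the next opening is geometric. So, given $\mathcal F_{n-1}$, each value of $d$ has probability at most
$$\frac{p'}{1-(1+p)^{-k}}\le\frac{p(1+q)}q\le\frac2k .$$
It follows that $|\mathbb E[\xi_n\mid\mathcal F_{n-1}]-1|\le2/k$. Apply Doob's $L^2$ maximal inequality to the martingale with increments $\xi_n-\mathbb E[\xi_n\mid\mathcal F_{n-1}]$. Except with probability at most $12\gamma k^2/(k/20)^2=4800\gamma$,
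$$|\xi_1+\dots+\xi_n-n|\le k/20+4\gamma k\qquad\text{for all }n\le2\gamma k^2.\tag{4}$$

*The number of rounds.* Let $U$ be the number of trials in steps $1,\dots,t$. As a function of $t$, the difference $R-p'U$ is a martingale with variance at most $p't\le\gamma k^2$. Thus $|R-p'U|\le k/20$, except with probability at most $400\gamma$.

Counting the fair steps gives $|t-U-(k-1)R|\le k$. Put $\bar R=p't/(1+(k-1)p')\le\gamma k^2$. Since
$$(1+(k-1)p')(R-\bar R)=(R-p'U)-p'\big(t-U-(k-1)R\big),$$
we get $|R-\bar R|\le k/20+1$. In particular, $R\le2\gamma k^2$.

Combining these estimates with (3) and (4) gives
$$|\Lambda-\bar R|\le3k/20+4\gamma k+2\le k/5,$$
except with probability at most $5200\gamma+40/k\le1/100$. Let $J$ consist of the residues of the integers within $k/5$ of $\bar R$. ∎

*Proof of Lemma 3.2.* Run the cyclic scan for $t$ steps from a tuple with law $\pi_V$. Every update is reversible, so the reversed trajectory is a stationary Gibbs sampler with schedule $t,t-1,\dots$ modulo $k$. After a reflection of the slots, this is again the cyclic scan.

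Lemma 3.3 therefore gives a set $J'$ of at most $k/2$ slots with the following property. Given that a card is in hand at time $t$, the probability that it was in a slot outside $J'$ at time $0$ is at most $1/100$.

Let $E$ be the event that the element in hand is $e_j$ for some $j\notin J'$. Then $\pi_V(E)\ge q/(2+2q)\ge q/3$. Conditioned on the joker being in hand at time $0$, the stationary chain is the $V$-chain up to renaming the cards. Hence
$$\nu_t(E)\le\frac1{100}\cdot\frac{q/(1+q)}{1/(1+q)}=\frac q{100}.\qquad∎$$

### 3.3. Changing the Starting State

Given a configuration $V$ and $M>1$, define $L_M(u,v)=\sum_{i=1}^kM^{-2i}u_iv_i$ on $V$. Add $k$ *dummy* points, orthogonal to $V$ and to each other, with diagonal entries $M^{-2k-2}$.

**Lemma 3.4.** *Fix $i_1,\dots,i_t$, and let $M\to\infty$.*

1. *The $k$-DPP of $L_M$ converges to $\pi_V$.*
2. *From the greedy start, the law at time $t$ converges to that of the $V$-chain after the updates $1,\dots,k,i_1,\dots,i_t$.*
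3. *Suppose that all slots occur in $i_1,\dots,i_t$, with first occurrences in increasing order. From any ordering of the dummies, the law at time $t$ converges to that of the $V$-chain after the updates $i_1,\dots,i_t$.*

*Proof.* For $x_1,\dots,x_j\in V$, let $m_j(x_1,\dots,x_j)=\det[x_1,\dots,x_j,e_{j+1},\dots,e_k]$. By Cauchy–Binet,
$$\det{}_{L_M}(x_1,\dots,x_j)=M^{-j(j+1)}\big(m_j^2+O(M^{-2})\big).$$
Each dummy multiplies a determinant by $M^{-2k-2}$. This proves part 1.

Consider an update that retains $j-1$ vectors of $V$. Any retained dummies contribute a common factor, which we cancel. A candidate $y\in V$ has weight $M^{-j(j+1)}(m_j^2+O(M^{-2}))$, where $m_j$ is evaluated at the retained vectors and $y$. A dummy candidate has weight
$$O(M^{-j(j-1)-2k-2})=O(M^{-j(j+1)-2}).$$
So the law of the new point converges to the law proportional to $m_j^2$, provided that some $y$ has $m_j\ne0$. This limit is the update of the $V$-chain when the slots after $j$ hold $e_{j+1},\dots,e_k$.

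The proviso holds inductively along the limiting process. When a slot is revisited, take $y$ to be its current vector. When slot $j$ is filled for the first time, take $y=e_j$. Greedy steps are of the latter kind. This proves parts 2 and 3. ∎

*Proof of Theorems 1.1 and 1.2.* Apply Lemma 3.1 or Lemma 3.2 with $q=5\epsilon$. For small enough $c$, the range of times in the lemma covers the claimed range plus the $k$ greedy steps. Only finitely many schedule prefixes are involved, and the inequalities (2) are strict. By Lemma 3.4, one sufficiently large $M$ works for all of them.

For the fixed starting set, take the dummies, and rename the slots so that first occurrences increase. Until every slot has been updated, the set contains a dummy, an event whose probability under $\pi$ tends to zero. Afterwards part 3 applies. Its limit does not depend on the ordering of the dummies, so that ordering may be random.

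For $k<10^6$, Theorem 1.2 follows from Theorem 1.1 by decreasing $c$.

Finally, to get a continuous kernel, replace the points by disjoint closed unit intervals, and make the kernel constant on each product of two intervals. The indices of the occupied intervals follow the discrete chain, so the same events give the same bounds. ∎

## 4. A Two-Block Inequality for k-DPPs

**Theorem 4.1.** *Let $\pi$ be a $k$-DPP and let $[k]=A\sqcup B$. If $\alpha\in L^2(\pi)$ depends only on $x_A$, and $\beta\in L^2(\pi)$ depends only on $x_B$, then*
$$\|S(\alpha\beta)\|\le\|\alpha\|\,\|\beta\| .$$

For independent points this is immediate. The two blocks of a DPP can be strongly dependent, and the inequality is false without $S$.

### 4.1. Discrete k-DPPs

Let $G=\sum_Tc_Tz^T$ be multiaffine with nonnegative coefficients. For a multiaffine polynomial $\alpha=\sum_T\alpha_Tz^T$, define the seminorm $|\alpha|_G$ by
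$$|\alpha|_G^2=\sum_Tc_T\alpha_T^2.$$
Write $\alpha*\beta$ for the product $\alpha\beta$ with all non-multiaffine monomials deleted.

**Lemma 4.2.** *Let $G$ be multiaffine and stable, with nonnegative coefficients and degree at most $a+b$. If $\alpha$ and $\beta$ are multiaffine and homogeneous of degrees $a$ and $b$, then*
$$G(0)\,|\alpha*\beta|_G^2\le|\alpha|_G^2\,|\beta|_G^2 .$$

*Proof.* We induct on the number $n$ of variables, for all $a$ and $b$ at once. Equality holds if $a=0$ or $b=0$. Otherwise the claim is trivial if $n=0$ or $G(0)=0$.

We first recall that
$$c_\emptyset\,c_{T\cup\{n\}}\le c_{\{n\}}\,c_T\qquad\text{for }n\notin T.\tag{5}$$
To see this, assume $c_{T\cup\{n\}}>0$. Then $\partial^{T'}G$ is positive on the open positive orthant for every $T'\subseteq T$. By (1), the ratio $\partial_n\partial^{T'}G/\partial^{T'}G$ does not increase as $T'$ grows. Compare $T'=\emptyset$ with $T'=T$, clear denominators, and let $z\to0$.

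Write $G=G_0+z_nG_1$, $\alpha=\alpha_0+z_n\alpha_1$ and $\beta=\beta_0+z_n\beta_1$. If $G_1(0)=0$, then $G_1=0$ by (5), and the induction hypothesis applies directly. Otherwise scale $G$ so that $G_1(0)=1$, and let $\sigma=G(0)$.

By (5), $H=G_0-\sigma G_1$ has nonnegative coefficients, and $H(0)=0$. Put
$$a_0=|\alpha_0|_H,\qquad a_1=|\alpha_1|_{G_1},\qquad a_2=|\alpha_0|_{G_1},$$
and define $b_0,b_1,b_2$ from $\beta$ in the same way. Then
$$|\alpha|_G^2=a_0^2+a_1^2+\sigma a_2^2,\qquad|\beta|_G^2=b_0^2+b_1^2+\sigma b_2^2,\qquad|\alpha*\beta|_G^2=X^2+Y^2,$$
where $X=|\alpha_0*\beta_0|_{G_0}$ and $Y=|\alpha_1*\beta_0+\alpha_0*\beta_1|_{G_1}$.

The polynomial $G_1$ is stable and has degree at most $a+b-1$. The triangle inequality and the induction hypothesis give
$$Y\le a_1b_2+a_2b_1 .$$

For $u>0$, the polynomial $H+uG_1$ is $G$ with $z_n=u-\sigma$, so it is stable. Its coefficients are nonnegative, its constant term is $u$, and it agrees with $G_0$ in degree $a+b$. By induction,
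$$uX^2\le(a_0^2+ua_2^2)(b_0^2+ub_2^2).$$
Dividing by $u$ and taking the infimum over $u>0$ gives
$$X\le a_0b_2+a_2b_0 .$$

The triangle inequality in $\mathbb R^2$, followed by Cauchy–Schwarz, now yields
$$\sqrt{\sigma(X^2+Y^2)}\le\sqrt{a_0^2+a_1^2}\cdot\sqrt\sigma\,b_2+\sqrt\sigma\,a_2\cdot\sqrt{b_0^2+b_1^2}\le|\alpha|_G|\beta|_G.\qquad∎$$

*Proof of Theorem 4.1 for finite $\Omega$.* Replacing $\alpha,\beta$ by $S_A\alpha,S_B\beta$ preserves the left side and does not increase the right side. So we may regard $\alpha$ and $\beta$ as functions of sets, and hence as the coefficients of polynomials of degrees $a=|A|$ and $b=|B|$.

Let $G(z)=\mathbb E_{T\sim\pi}\prod_{i\in T}(1+z_i)$. It is stable, it has $G(0)=1$, and its coefficients are the inclusion probabilities of $\pi$. Consequently
$$|\alpha|_G^2=\tbinom ka\|\alpha\|^2,\qquad|\beta|_G^2=\tbinom ka\|\beta\|^2,\qquad|\alpha*\beta|_G^2=\tbinom ka^2\|S(\alpha\beta)\|^2 .$$
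Lemma 4.2 gives the result. ∎

### 4.2. Continuous k-DPPs

*Proof of Theorem 4.1 in general.* First suppose that $\alpha$ and $\beta$ depend only on the cells that contain the points, for some finite partition $\Omega=\bigsqcup_j\Omega_j$. Both sides then depend only on the law of the sequence of cells.

If $\varphi$ takes values in $\mathbb R^d$, write $\int_{\Omega_j}\varphi\varphi^{\mathsf T}dx=\sum_{l\le d}v_{j,l}v_{j,l}^{\mathsf T}$. A Gram determinant is linear in each of the matrices $\varphi(x_i)\varphi(x_i)^{\mathsf T}$. So the sequence of cells has the same law as under the discrete $k$-DPP on the vectors $v_{j,l}$, and the finite case applies.

For general $\varphi$, project onto the first $d$ coordinates. As $d\to\infty$, the Gram determinants increase to $\det_L$. Hence the laws of the cells converge, and the inequality passes to the limit.

Finally, approximate arbitrary $\alpha,\beta$ in $L^2$ by such cell functions $\alpha_n,\beta_n$. Then $S(\alpha_n\beta_n)\to S(\alpha\beta)$ in $L^1$. Fatou's lemma along an almost everywhere convergent subsequence finishes the proof. ∎

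### 4.3. The Entropy Form

For bounded $f\ge0$, define
$$D_I(f)=\mathrm{KL}(S_If,P_If)=\Phi(S_If)-\Phi(P_If).$$
This measures how far the *set* of points in the slots $I$ is from equilibrium, given the other slots.

**Corollary 4.3.** *If $I=A\sqcup B\subseteq[k]$, then $D_I(f)\le D_A(f)+D_B(f)$.*

*Proof.* First let $I=[k]$ and $\mathbb Ef=1$. Put $\alpha=\sqrt{P_Bf}$ and $\beta=\sqrt{P_Af}$, both of norm one. By Jensen's inequality,
$$\Phi(Sf)+\Phi(P_Af)+\Phi(P_Bf)-2\Phi(f)=2\,\mathbb E\Big[f\log\frac{\alpha\beta\sqrt{Sf}}f\Big]\le2\log\mathbb E\big[\alpha\beta\sqrt{Sf}\big].$$
The last expectation equals $\mathbb E[S(\alpha\beta)\sqrt{Sf}]$, which is at most $1$ by Cauchy–Schwarz and Theorem 4.1. Hence
$$D_I(f)\le \mathrm{KL}(f,P_Af)+\mathrm{KL}(f,P_Bf).\tag{6}$$
By homogeneity, (6) holds for every value of $\mathbb Ef$. By conditioning on the slots outside $I$, it holds for every $I$.

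Now apply (6) to $S_AS_Bf$. The left side is unchanged. The first term on the right becomes $\mathrm{KL}(S_BS_Af,S_BP_Af)\le D_A(f)$, and likewise the second is at most $D_B(f)$. ∎

## 5. Upper Bounds for Deterministic Scans

We show that one sweep leaves only $O(k\log k)$ relative entropy. We then show that entropy must be lost whenever the set is far from $\pi$.

### 5.1. One Sweep Gives a Warm Start

The next lemma follows the approximate exchange argument of Anari et al. (2021). We include a proof for general domains.

**Lemma 5.1.** *Start from a tuple of positive determinant and update each slot once. The resulting tuple has density at most $2^k(k!)^2$ with respect to $\pi$.*

*Proof.* Write $\Gamma$ for the Gram determinant. Let $Y$ be a list of $i-1$ vectors, let $Z=(z_1,\dots,z_i)$, and let $Z_{-j}$ omit $z_j$. We claim that for every vector $x$,
$$\Gamma(Y,x)\,\Gamma(Z)\le2i\sum_{j=1}^i\Gamma(Y,z_j)\,\Gamma(Z_{-j},x).\tag{7}$$

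We may assume $\Gamma(Y)\Gamma(Z)>0$. Let $r_j$ and $h_j$ be the distances from $z_j$ to the spans of $Y$ and $Z_{-j}$, respectively. Some unit vector $u=\sum_jb_jz_j$ is orthogonal to $Y$. Since $|b_j|\le1/h_j$, we have
$$1=\sum_jb_j\langle z_j,u\rangle\le\sum_jr_j/h_j.$$
Write $x=\sum_ja_jz_j+w$ with $w\perp Z$. Then
$$\operatorname{dist}(x,\operatorname{span}Y)\le\sum_j|a_j|r_j+|w|\le\sum_j\frac{r_j}{h_j}\big(|a_j|h_j+|w|\big).$$
Square this and apply Cauchy–Schwarz. Since $(a_j^2h_j^2+|w|^2)/h_j^2=\Gamma(Z_{-j},x)/\Gamma(Z)$, we obtain (7).

By symmetry, suppose that the order is $1,\dots,k$, and that the sweep takes $x$ to $y$. Let $d_i=\det_L(y_1,\dots,y_i,x_{i+1},\dots,x_k)$, and put
$$N_i=\int d_i\,dy_i,\qquad W_i=\int d_i\,dy_1\cdots dy_i>0.$$
Project the features orthogonally to those of $x_{i+1},\dots,x_k$. Apply (7) to $(y_1,\dots,y_{i-1})$ and $x_i$, and integrate over $Z$. This gives $d_{i-1}W_i\le2i^2N_iW_{i-1}$.

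Since $W_0=d_0$, the density of $y$ with respect to $dy$ is
$$\prod_{i=1}^k\frac{d_i}{N_i}=\frac{d_k}{d_0}\prod_{i=1}^k\frac{d_{i-1}}{N_i}\le2^k(k!)^2\,\frac{d_k}{W_k}.$$
Finally, $d_k/W_k$ is the density of $\pi$. ∎

Put $K=\log(2^k(k!)^2)\le3k\log k$. After the first sweep, all densities satisfy $f\le e^K$ and $0\le\Phi(f)\le K$, and no update increases $\Phi$.

### 5.2. From Entropy Loss to Distance

For a word $w=(i_1,\dots,i_n)$ and a bounded probability density $f_0$, let $f_s=P_{i_s}f_{s-1}$ and $\Delta=\Phi(f_0)-\Phi(f_n)$. Let $\kappa(w)$ and $\rho(w)$ be the least nonnegative constants such that, for all $f_0$,
$$\big\|\sqrt{f_n}-\sqrt{f_0}\big\|^2\le\kappa(w)\,\Delta,\qquad\Big\|\max_{s\le n}\big|\sqrt{f_s}-\sqrt{f_0}\big|\Big\|\le\rho(w)\sqrt\Delta .$$
The maximum is pointwise. Write $\overleftarrow w$ for the reversal of $w$.

**Lemma 5.2.**

1. *A word of length $n$ has $\kappa\le n$ and $\rho\le\sqrt n$.*
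2. *$\kappa(uv)\le\kappa(u)+\kappa(v)$ and $\rho(uv)\le\sqrt{\kappa(u)}+\max\{\rho(u),\rho(v)\}$.*
3. *$\kappa(u\overleftarrow u)\le1$.*

*Proof.* Each step satisfies $\|\sqrt{f_s}-\sqrt{f_{s-1}}\|^2\le\Phi(f_{s-1})-\Phi(f_s)$, and entropy losses add. The triangle inequality and Cauchy–Schwarz give part 1 and the first half of part 2.

For the second half, let $F_u$ and $F_v$ be the pointwise maxima for the two pieces, each measured from the start of its piece. The maximum for $uv$ is at most $\max(F_u,F_v)$ plus the absolute displacement across $u$. Now use $\|\max(F_u,F_v)\|^2\le\|F_u\|^2+\|F_v\|^2$.

Part 3 is the classical recovery inequality; see (Li & Winter, 2018). If $u$ acts by the Markov operator $T$, then $\overleftarrow u$ acts by $T^*$. Jensen's inequality gives
$$\mathrm{KL}(f,T^*Tf)\le\Phi(f)-\mathbb E[f\,T^*\log Tf]=\Phi(f)-\Phi(Tf).$$
This is at most the entropy lost along $u\overleftarrow u$. ∎

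Relative entropy has no triangle inequality, but a one-sided substitute is enough.

**Lemma 5.3.** *If $0\le g\le f$ are bounded, then $\sqrt{D_I(g)}\le\sqrt{D_I(f)}+\sqrt2\,\|\sqrt f-\sqrt g\|$.*

*Proof.* Let $\theta(x)=(x^2\log x^2-x^2+1)^{1/2}$. This function increases on $[1,\infty)$. On $(0,1)$ it satisfies $|\theta'|\le\sqrt2$, because with $x^2=e^{-y}$ this bound reads $1+y+y^2/2\le e^y$. Hence
$$\theta(x')\le\theta(x)+\sqrt2\,(x-x')\qquad\text{for }0\le x'\le x.$$
Take $x^2=S_If/P_If$ and $x'^2=S_Ig/P_If$. Both numerators vanish almost everywhere on $\{P_If=0\}$. Multiplying by $\sqrt{P_If}$ and taking norms gives
$$\sqrt{\mathrm{KL}(S_Ig,P_If)}\le\sqrt{D_I(f)}+\sqrt2\,\big\|\sqrt{S_If}-\sqrt{S_Ig}\big\|.$$
The facts in Section 2.2 finish the proof. ∎

Let $r=\lceil\log_2k\rceil$. For $0\le\ell\le r$, the *blocks of level $\ell$* are the nonempty sets $[k]\cap((j-1)2^\ell,j2^\ell]$. A block of positive level has one or two children at the level below.

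We call a word $w$ *nested with parameters $\rho_1,\dots,\rho_r$* if each block $I$ can be assigned a contiguous piece $w_I$ of $w$ such that:

- the top block is assigned $w$, and the level-zero block $\{i\}$ is assigned one occurrence of the letter $i$;
- the pieces of the children of $I$ are disjoint and lie inside $w_I$;
- $\rho(w_I)\le\rho_\ell$ whenever $I$ has level $\ell\ge1$.

**Lemma 5.4.** *For a nested word of length $n$, and every $0\le s\le n$,*
$$\big\|\sqrt{Sf_s}-1\big\|\le7(\rho_1+\dots+\rho_r)\sqrt\Delta .$$

*Proof.* Let $g_i$ be the density just after the letter $w_{\{i\}}$. Put $g_I=\min_{i\in I}g_i$, and define
$$E_\ell=\Big(\sum_{I\text{ of level }\ell}D_I(g_I)\Big)^{1/2}.$$
Since $P_ig_i=g_i$, we have $E_0=0$.

Let $I$ have level $\ell$ and two children $A,B$. Let $\Delta_I$ be the entropy lost along $w_I$. Corollary 4.3 gives $D_I(g_I)\le D_A(g_I)+D_B(g_I)$. Lemma 5.3 gives
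$$\sqrt{D_A(g_I)}\le\sqrt{D_A(g_A)}+\sqrt2\,\|\sqrt{g_A}-\sqrt{g_I}\|,$$
and the same for $B$. Because $g_I=\min(g_A,g_B)$,
$$\|\sqrt{g_A}-\sqrt{g_I}\|^2+\|\sqrt{g_B}-\sqrt{g_I}\|^2=\|\sqrt{g_A}-\sqrt{g_B}\|^2\le4\rho_\ell^2\Delta_I .$$
The last inequality holds because $g_A$ and $g_B$ are minima of densities that occur along $w_I$.

A block with one child contributes the same term as that child. The pieces at one level are disjoint, so their losses sum to at most $\Delta$. Minkowski's inequality therefore gives $E_\ell\le E_{\ell-1}+2\sqrt2\,\rho_\ell\sqrt\Delta$. With $g=g_{[k]}$, we conclude that
$$\big\|\sqrt{Sg}-\sqrt{\mathbb Eg}\big\|\le E_r\le2\sqrt2\,(\rho_1+\dots+\rho_r)\sqrt\Delta .$$
Finally, $\|\sqrt{Sf_s}-\sqrt{Sg}\|$ and $|\sqrt{\mathbb Eg}-1|$ are each at most $\|\sqrt{f_s}-\sqrt g\|\le2\rho_r\sqrt\Delta$. The lemma follows since $4+2\sqrt2<7$. ∎

### 5.3. Analyzing the Cyclic Scan

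*Proof of Theorem 1.3.* After renaming the slots, a permutation of $[k]$ is nested with $\rho_\ell=2^{\ell/2}$. These parameters sum to at most $5\sqrt k$.

For $n\ge1$, let $\Delta_n$ be the entropy lost between times $nk$ and $(n+1)k$. Lemma 5.4 gives
$$d_H(\mu_t,\pi)^2\le1225\,k\Delta_n\qquad\text{for }nk\le t<(n+1)k.\tag{8}$$
By Lemma 5.1, $\sum_n\Delta_n\le K$. So the sum in the theorem is at most $1225\,k^2K$. ∎

**Proposition 5.5.** *For the cyclic scan from any start of positive determinant, and every $t\ge k$,*
$$d_H(\mu_t,\pi)^2\le C\big(k^7\log^3k/t\big)^{1/2}.$$

*Proof.* Let $\psi_n$ be the square root of the density after $n\ge1$ sweeps, and let $\eta_n=\|\psi_n-\psi_{n+1}\|$. Every sweep applies the same Markov operator, so $\eta_n$ is nonincreasing. By Lemma 5.2, $\eta_n^2\le k\Delta_n$. Hence $\eta_n^2\le kK/n$.

On $[0,e^{K/2}]$, the derivative of $x^2\log x^2$ is at most $2(1+K)(1+x)$ in absolute value. Therefore
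$$\Delta_n\le2(1+K)\,\mathbb E\big[(1+\psi_n+\psi_{n+1})\,|\psi_n-\psi_{n+1}|\big]\le6(1+K)\eta_n .$$
Substitute this in (8) with $n=\lfloor t/k\rfloor$. ∎

### 5.4. A Nearly Optimal Schedule

Along a cyclic sweep, $k$ small displacements can point in the same direction. By part 3 of Lemma 5.2, retracing a word prevents this accumulation, at the cost of doubling its length. We retrace once every $b=\lceil\sqrt r\,\rceil$ levels.

*Proof of Theorem 1.4.* Put $w_{\{i\}}=(i)$ at level zero. For a block $I$ of level $\ell\ge1$, let $u_I$ be the concatenation of the words of its children, and set
$$w_I=\begin{cases}u_I\,\overleftarrow{u_I}&\text{if }b\text{ divides }\ell,\\ u_I&\text{otherwise.}\end{cases}$$
The schedule is the sweep $1,\dots,k$, followed by repetitions of the top word $w$. The length of $w$ is at most $k2^{r/b}\le k2^{\sqrt r}$.

We claim that each word of level $\ell$, and its reversal, satisfy
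$$\kappa\le2^{\ell\bmod b},\qquad\rho\le\rho_\ell:=1+2\ell\,2^{b/2}.$$
This holds at level zero. Assume it at level $\ell-1$. Part 2 of Lemma 5.2 gives, for $u_I$ and its reversal,
$$\kappa\le2^{1+((\ell-1)\bmod b)}\le2^b,\qquad\rho\le2^{b/2}+\rho_{\ell-1}.$$
This proves the claim if $b$ does not divide $\ell$. Otherwise $w_I$ is a palindrome. Part 3 gives $\kappa(w_I)\le1$, and part 2 adds at most another $2^{b/2}$ to $\rho$.

Thus $w$ is nested, with parameters that sum to at most $3r^22^{b/2}$. By Lemma 5.4, throughout a repetition of $w$ that loses entropy $\Delta$,
$$d_H(\mu_t,\pi)^2\le441\,r^42^b\Delta .$$
The losses sum to at most $K$. Multiplying by the length of $w$ gives
$$\sum_{t\ge k}d_H(\mu_t,\pi)^2\le882\,r^4\,4^{\sqrt r}\,kK.\qquad∎$$

## 6. Conclusion and Future Directions

The guarantee of Rezaei & Oveis Gharan (2019) has two features: it is independent of the kernel, and it is logarithmic in the accuracy. The first survives a deterministic scan, and the second does not. At small constant accuracy, fixing the order costs a factor $k^{1+o(1)}$, and the cyclic order costs a factor $k^{2+o(1)}$.

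Three gaps remain. We do not know whether the factors $\log k$ and $k^{o(1)}$ in Theorems 1.3 and 1.4 are needed. The dependence on $\epsilon$ is tight in squared Hellinger distance, but in total variation we only place it between $1/\epsilon$ and $1/\epsilon^2$. Finally, we do not know whether the last bad time obeys the same bounds as the number of bad times.

## References

Anari, N., Oveis Gharan, S., and Rezaei, A. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. *COLT*, 2016.

Anari, N., Liu, K., Oveis Gharan, S., and Vinzant, C. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*, 2019.

Anari, N., Liu, K., Oveis Gharan, S., Vinzant, C., and Vuong, T.-D. Log-concave polynomials IV: Approximate exchange, tight mixing times, and near-optimal sampling of forests. *STOC*, 2021.

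Blanca, A. and Rafid, M. T. Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy. arXiv:2609.05750, 2026.

Borcea, J., Brändén, P., and Liggett, T. M. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 2009.

Brändén, P. Polynomials with the half-plane property and matroid theory. *Adv. Math.*, 2007.

Carlen, E. A. and Cordero-Erausquin, D. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 2009.

Chlebicka, I., Łatuszyński, K., and Miasojedow, B. Solidarity of Gibbs samplers: the spectral gap. *Ann. Appl. Probab.*, 2025.

Cryan, M., Guo, H., and Mousa, G. Modified log-Sobolev inequalities for strongly log-concave distributions. *Ann. Probab.*, 2021.

Evron, I., Moroshko, E., Ward, R., Srebro, N., and Soudry, D. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

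Gaitonde, J. and Mossel, E. Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136, 2024.

He, B., De Sa, C., Mitliagkas, I., and Ré, C. Scan order in Gibbs sampling: Models in which it matters and bounds on how much. *NeurIPS*, 2016.

Kulesza, A. and Taskar, B. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 2012.

Kwon, Y. Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121, 2026.

Lehmann, B. and Xiao, J. Correspondences between convex geometry and complex geometry. *Épijournal Géom. Algébrique*, 2017.

Li, K. and Winter, A. Squashed entanglement, k-extendibility, quantum Markov chains, and recovery maps. *Found. Phys.*, 2018.

Rezaei, A. and Oveis Gharan, S. A polynomial time MCMC method for sampling from continuous determinantal point processes. *ICML*, 2019.

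Roberts, G. O. and Rosenthal, J. S. Surprising convergence properties of some simple Gibbs samplers under various scans. *Int. J. Stat. Probab.*, 2015.

Wagner, D. G. Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.*, 2011.

Wilmer, E. L. A local limit theorem for a family of non-reversible Markov chains. *J. Theoret. Probab.*, 2003.

Wilson, D. B. Mixing time of the Rudvalis shuffle. *Electron. Commun. Probab.*, 2003.
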